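\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\D}{\mathcal{D}}
\newcommand{\e}{\varnothing}
\newcommand{\hA}{\hat A}
\newcommand{\hU}{\hat U}
\newcommand{\hP}{\hat P}

\title{A Maximal Domain for Efficient Random Allocation of Indivisible Goods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study random allocation of indivisible goods among at least four agents with monotone ordinal preferences over bundles. Supplies are arbitrary, goods may be left unassigned, and lotteries are compared by stochastic dominance. For every domain that contains the quota preferences (those given by partition matroids), we show that four properties are equivalent: ex-ante and ex-post efficiency coincide; random serial dictatorship (RSD) is ex-ante efficient; some strategyproof and ex-ante efficient mechanism is at least as good as RSD for every agent; some strategyproof and envy-free mechanism is ex-post efficient. They hold for all supplies if and only if every preference in the domain is represented by a matroid rank function. Sufficiency follows from known results. We prove that admitting any one other preference destroys all four properties.
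\end{abstract}

\section{Introduction}

When indivisible goods are allocated without money, fairness usually calls for a lottery. A lottery can select a Pareto optimal allocation in every realization, which is called ex-post efficiency, and still be stochastically dominated by another lottery. It then fails ex-ante efficiency. Random serial dictatorship (RSD) is known to suffer from this problem.

\citet{ERS} ask in which environments the two notions coincide, and give criteria that decide the matter at any given preference profile. A designer, however, commits to a mechanism before she sees the profile. She needs to know which preferences over bundles she can safely admit. Where RSD fails, she also needs to know whether another mechanism can do better. Two examples show what she has to guard against.

\begin{example}\label{ex:rank}
There is one copy of each of the goods $a$ and $b$. Agent~1 wants only $a$, agent~2 wants only $b$, and agent~3 wants as many goods as possible. Agent~4 likes both goods but strictly prefers $a$ to $b$.

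If the first two dictators are $1$ and then $4$, the outcome is $(a,\e,\e,b)$. If they are $2$ and then $3$, it is $(\e,b,a,\e)$. A coin flip between these outcomes is dominated by a coin flip between
\[(a,\e,b,\e)\qquad\text{and}\qquad(\e,b,\e,a).\]
The first three agents are indifferent, and agent~4 gets $a$ in place of $b$.
\end{example}

\begin{example}\label{ex:comp}
There are two copies of each of $a$ and $b$, and nobody can use two copies of the same good. Agent~1 wants only $a$, and agent~2 wants as many goods as possible. For agents~3 and~4, good $b$ is worthless alone but valuable as an addition to $a$.

If the first two dictators are $1$ and $2$, the outcome is $(a,ab,\e,\e)$. If they are $3$ and $4$, it is $(\e,\e,ab,ab)$. A coin flip between these outcomes is dominated by a coin flip between
\[(a,b,ab,\e)\qquad\text{and}\qquad(\e,ab,\e,ab).\]
Agent~2 gets $b$ in place of nothing, and the others are indifferent.
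\end{example}

The first example involves a strict comparison between two useful goods, and the second a complementarity. These turn out to be the only sources of trouble. A preference that displays neither, whatever other goods the agent holds, is represented by the rank function of a matroid. We call such a preference matroidal.

Our main result, Theorem~\ref{thm:main}, concerns four or more agents with monotone preferences, arbitrary supplies, and free disposal. It applies to every domain that includes the quota preferences, under which an agent counts the goods she receives from each of several categories, up to a quota per category. On such a domain, ex-ante and ex-post efficiency coincide for all supplies exactly when all preferences are matroidal.

The same condition determines what mechanisms can achieve. If all preferences are matroidal, then RSD is ex-ante efficient, and efficiency is compatible with strategyproofness and envy-freeness. If even one preference is not, then for suitable supplies RSD is inefficient, no strategyproof improvement of RSD removes the inefficiency, and no strategyproof envy-free mechanism is even ex-post efficient. On these domains, therefore, the coincidence of the two efficiency notions is equivalent to the compatibility of efficiency, fairness, and incentives.

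Two further theorems vary the assumptions. Theorem~\ref{thm:ete} weakens envy-freeness to equal treatment of equals, while requiring ex-ante efficiency. It covers housing domains that contain the dichotomous preferences, and domains as above that have no complementarities and are closed under truncation. There, if RSD is not ex-ante efficient for all supplies, then no strategyproof mechanism that treats equals equally is. Theorem~\ref{thm:rename} characterizes the coincidence of the two notions, and the efficiency of RSD, without quota preferences or multiple copies. It assumes instead that goods can be renamed freely.

\subsection{Related Literature}

\citet{BM01} show that RSD is not ex-ante efficient in the housing model, and \citet{Manea} shows that this is typical when there are many objects. Ex-ante efficient lotteries are those that maximize a sum of utilities \citep{McLennan,Carroll}. \citet{ERS} build their criteria on this fact and prove that the two efficiency notions coincide for single-peaked preferences. That the efficiency of RSD is a test for coincidence was known for strict housing preferences \citep{Aziz} and for dichotomous preferences \citep{ERS}.

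The positive half of our main theorem is not new. \citet{BM04} treat dichotomous unit-demand preferences. For matroid rank valuations, \citet{BCIZ} show that Pareto optimal allocations maximize welfare, and \citet{BEF} construct a strategyproof, envy-free, and efficient mechanism. The latter paper is the closest to ours. It asks for the largest class of valuations with $0/1$ marginal values that admits a truthful, fair, and efficient deterministic mechanism. It shows that no truthful mechanism, even a randomized one, maximizes the sum of values on the class of all such valuations that are XOS. We answer an ordinal, randomized version of this question. We ask only for Pareto efficiency, and our impossibilities hold for each non-matroidal monotone preference separately. Results of this form go back to the maximal-domain theorem of \citet{GS} for gross substitutes.

Conflicts among efficiency, fairness, and incentives on particular housing domains are established by \citet{BM01}, \citet{KS}, \citet{Kasajima}, \citet{Martini}, \citet{Nesterov}, and \citet{BE}, among others. We borrow from this literature the method of carrying equalities between probabilities along a chain of profiles. The idea that a strategyproof improvement must come from reducing waste, used in Proposition~\ref{prop:repair}, appears in \citet{Erdil}. \citet{Liu} finds domains of strict housing preferences on which the three goals are compatible. These do not contain the dichotomous preferences, so Theorem~\ref{thm:ete} does not apply to them.

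\section{Preliminaries}

Let $M$ be a finite set of goods. A \emph{bundle} is a subset of $M$. We write $S+a$ for $S\cup\{a\}$ and $S-a$ for $S\setminus\{a\}$. A \emph{preference} is a weak order $\succeq$ on bundles, with strict part $\succ$ and indifference $\simeq$. All preferences are monotone: $Y\supseteq Y'$ implies $Y\succeq Y'$. A \emph{domain} $\D$ is a set of preferences.

The agents are $N=\{1,\dots,n\}$. A \emph{supply} is a vector $q$ of non-negative integers indexed by $M$. An \emph{outcome} is a list of bundles $x=(x_1,\dots,x_n)$ in which each good $g$ appears at most $q_g$ times. Thus an agent receives at most one copy of each good, as in course allocation, and copies may be left unassigned. Agents care only about their own bundles.

For a lottery $p$ over outcomes, $p_i$ is the distribution of agent $i$'s bundle. For distributions $\mu$ and $\nu$ over bundles, $\mu\succeq\nu$ means that $\mu(W)\ge\nu(W)$ for every upper contour set $W=\{Y:Y\succeq Y'\}$. We write $\mu\succ\nu$ if, in addition, one of these inequalities is strict. A lottery $p'$ \emph{dominates} $p$ if $p'_i\succeq_i p_i$ for all $i$ and $p'_i\succ_i p_i$ for some $i$.

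\begin{definition}
A lottery is \emph{ex-post efficient} if all outcomes in its support are Pareto optimal. It is \emph{ex-ante efficient} if no lottery dominates it.
\end{definition}

The second property implies the first. If the fair coin flip between outcomes $x$ and $y$ is dominated, then so is every lottery whose support contains both: replace a small multiple of the coin flip by the dominating lottery.

Given $\D$, $n$, and $q$, a \emph{mechanism} $\varphi$ assigns a lottery to each profile in $\D^n$. It is efficient in either sense if all these lotteries are. We say that $\varphi$
\begin{itemize}
\item is \emph{strategyproof} if $\varphi_i(\succeq_i,\succeq_{-i})\succeq_i\varphi_i(\succeq_i',\succeq_{-i})$ for all profiles, all $i$, and all $\succeq_i'\in\D$;
\item is \emph{envy-free} if $\varphi_i\succeq_i\varphi_j$ at every profile and for all $i,j$;
\item \emph{treats equals equally} if $\varphi_i\succeq_i\varphi_j$ whenever $i$ and $j$ have the same preference.
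\end{itemize}

In a serial dictatorship the agents move in some order, and each discards all but her best outcomes among those left by her predecessors. An outcome that survives for some order is a \emph{serial outcome}. RSD draws the order uniformly, and then draws a surviving outcome uniformly. It is ex-post efficient and treats equals equally. It is strategyproof because of the following observation.
\begin{quote}
$(*)$ In a serial dictatorship, an agent receives a bundle in an upper contour set $W$ of her preference if and only if some outcome left by her predecessors gives her a bundle in $W$.
\end{quote}
A mechanism $\varphi$ is \emph{at least as good as RSD} if $\varphi_i\succeq_i\mathrm{RSD}_i$ at every profile and for all~$i$.

\section{Combinatorics of matroidal preferences}

A \emph{matroid rank function} is a function $r$ on bundles such that $r(\e)=0$ and each increment $r(Y+g)-r(Y)$ equals $0$ or $1$ and is non-increasing in $Y$. A bundle is \emph{independent} if $r(Y)=|Y|$. See \citet{Oxley} for background.

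\begin{definition}
A preference is \emph{matroidal} if a matroid rank function represents it. It is a \emph{quota preference} if it is represented by
\[Y\mapsto\sum_k\min\{|Y\cap B_k|,\,c_k\}\]
for some disjoint sets $B_k\subseteq M$ and integers $c_k\ge0$. A domain is \emph{rich} if it contains all quota preferences.
\end{definition}

Quota preferences are matroidal. They include the \emph{null} preference, which is indifferent among all bundles. The next proposition collects the known positive results. Appendix~\ref{app} contains a short proof.

\begin{proposition}[\citealp{BCIZ,BEF}]\label{prop:known}
Suppose that all preferences are matroidal. For any number of agents and any supply:
\begin{enumerate}
\item every Pareto optimal outcome maximizes the sum of the agents' ranks;
\item there is a strategyproof, envy-free, and ex-post efficient mechanism.
\end{enumerate}
\end{proposition}

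For a converse, we need to know how a preference can fail to be matroidal. A good $g\notin S$ is \emph{useless at} $S$ if $S+g\simeq S$, and \emph{useful at} $S$ otherwise. Distinct goods $a,b\notin S$ form
\begin{itemize}
\item a \emph{ranked pair at} $S$ if $S+a\succ S+b\succ S$;
\item a \emph{complementary pair at} $S$ if $S+b\simeq S$ and $S+a+b\succ S+a$.
\end{itemize}
The following lemma is an ordinal form of the local rank axioms of \citet{Whitney}.

\begin{lemma}\label{lem:pairs}
A preference is matroidal if and only if it has no ranked pair and no complementary pair.
\end{lemma}

\begin{proof}
A rank function has no ranked pair because its positive increments all equal~$1$. It has no complementary pair because its increments are non-increasing.

Conversely, suppose there are no such pairs. Then a good that is useless at a bundle remains useless as other goods are added. To define $r(Y)$, add the goods of $Y$ one at a time and count the strict improvements. The count does not depend on the order. To see this, consider two goods $a,b$ added consecutively to $S$. If one of them, say $b$, is useless at $S$, then $S+b\simeq S$ and $S+a+b\simeq S+a$. If both are useful at $S$, then $S+a\simeq S+b$. In either case, swapping them leaves the count unchanged.

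Hence $r(Y+g)-r(Y)$ is $1$ if $g$ is useful at $Y$ and $0$ otherwise, and $r$ is a matroid rank function. Every bundle is indifferent to each of its maximal independent subsets. If $S+a$ and $S+b$ are independent, with $a,b\notin S$, they are indifferent, since there is no ranked pair. Any two independent sets of equal size are connected by such single exchanges, so they are indifferent too. Finally, an independent set is strictly better than its proper subsets. Therefore $r$ represents the preference.
\end{proof}

In the presence of a non-empty $S$, arguments about envy need more information, because a mechanism may withhold goods of $S$ that an agent does not need. The next lemma, proved in Section~\ref{pf:minimal}, shows that quota preferences can imitate a smallest non-matroidal part of any preference.

\begin{lemma}\label{lem:minimal}
For every non-matroidal preference there are a bundle $S$ and distinct goods $a,b\notin S$ such that, with $E=S+a+b$, one of the following holds.
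\begin{enumerate}
\item[(i)] The pair $a,b$ is complementary at $S$. Moreover, there is a quota function $\rho$, depending only on the goods in $S$, such that a bundle $Y\subseteq E$ is indifferent to $E$ if and only if $a,b\in Y$ and $\rho(Y)=\rho(S)$.
\item[(ii)] The pair $a,b$ is ranked at $S$. Moreover, removing a good from a subset of $S+a$ or of $S+b$ always makes it strictly worse, and no proper subset of $E$ is strictly better than $S+a$.
\end{enumerate}
\end{lemma}

\section{Domains where the two efficiency notions coincide}

\begin{theorem}\label{thm:main}
Let $n\ge4$ and let $\D$ be a rich domain of monotone preferences. The following are equivalent.
\begin{itemize}
\item[(a)] Every preference in $\D$ is matroidal.
\item[(b)] Each preference in $\D$ can be given a utility representation so that, for every supply and profile, all Pareto optimal outcomes maximize the sum of utilities.
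\item[(c)] For every supply and profile, all ex-post efficient lotteries are ex-ante efficient.
\item[(d)] For every supply, RSD is ex-ante efficient.
\item[(e)] For every supply, some strategyproof and ex-ante efficient mechanism is at least as good as RSD.
\item[(f)] For every supply, some strategyproof and envy-free mechanism is ex-post efficient.
\end{itemize}
\end{theorem}

Thus the matroidal preferences form the unique maximal rich domain with any of the properties (b)--(f). In view of (c), the theorem remains true if (f) asks for ex-ante efficiency.

The proof rests on three propositions. Given goods $a$ and $b$, let $A$, $B$, $U$, and $P$ be the quota preferences represented by
\[|Y\cap\{a\}|,\qquad |Y\cap\{b\}|,\qquad \min\{|Y\cap\{a,b\}|,1\},\qquad |Y\cap\{a,b\}|,\]
respectively. When we list fewer than $n$ agents, the remaining ones have the null preference. They affect neither efficiency nor the RSD lotteries of the others over indifference classes, and we regard any goods they hold as unassigned.

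\begin{proposition}\label{prop:rsd}
Let $n\ge4$ and let $T$ be a non-matroidal preference. For some goods $a,b$ and some supply, RSD is not ex-ante efficient at $(A,B,P,T)$ or at $(A,P,T,T)$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:pairs}, $T$ has a ranked or complementary pair $a,b$ at some $S$. Supply $n$ copies of each good in $S$, and no copies of goods outside $S+a+b$. If the pair is ranked, take $q_a=q_b=1$ and the profile $(A,B,P,T)$. If it is complementary, take $q_a=q_b=2$ and the profile $(A,P,T,T)$. Add $S$ to every bundle in Example~\ref{ex:rank} or Example~\ref{ex:comp}, respectively. This yields two serial outcomes whose coin flip is dominated.
\end{proof}

\begin{proposition}\label{prop:repair}
Let $n\ge4$ and let $\D$ be a rich domain containing a non-matroidal preference. For some supply, no strategyproof mechanism that is at least as good as RSD is ex-ante efficient.
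\end{proposition}

\begin{proposition}\label{prop:envy}
Let $n\ge3$ and let $\D$ be a rich domain containing a non-matroidal preference. For some supply, no mechanism is strategyproof, envy-free, and ex-post efficient.
\end{proposition}

These two propositions are proved in Sections~\ref{pf:repair} and~\ref{pf:envy}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:known} gives (a)$\Rightarrow$(b) and (a)$\Rightarrow$(f). Under (b), an ex-post efficient lottery maximizes the expected sum of utilities, and a dominating lottery would have a strictly larger sum. So (b)$\Rightarrow$(c). Since RSD is ex-post efficient and strategyproof, (c)$\Rightarrow$(d)$\Rightarrow$(e). Finally, (e)$\Rightarrow$(a) is Proposition~\ref{prop:repair}, and (f)$\Rightarrow$(a) is Proposition~\ref{prop:envy}.
\end{proof}

\begin{remark}
Some richness is needed. On the domain of strictly monotone preferences, the $k$th dictator takes every good with supply at least $k$, whatever the profile. So RSD satisfies (f), although (a) fails when $|M|\ge2$. On the other hand, the proof that (a)--(e) are equivalent uses only quota preferences that depend on at most two goods.
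\end{remark}

The preferences $A$, $B$, and $P$ are additive. An additive preference is matroidal exactly when all its positive values are equal. Propositions~\ref{prop:known} and~\ref{prop:rsd} therefore give the following.

\begin{corollary}
Let $n\ge4$ and let $\D$ be a domain of additive preferences that contains all those with $0/1$ values. Each of (c) and (d) holds if and only if $\D$ contains no other preference.
\end{corollary}

\section{Housing and preferences without complements}

A \emph{housing preference} is represented by $Y\mapsto\max_{g\in Y}v_g$, where $v_g\ge0$ and the empty bundle has value $0$. It is \emph{dichotomous} if we can take $v_g\in\{0,1\}$ for all $g$. By Lemma~\ref{lem:pairs}, these are exactly the matroidal housing preferences.

The \emph{truncation} of a preference at a bundle $Y$ merges all bundles weakly better than $Y$ into one indifference class. It describes an agent who is satiated once she reaches the level of $Y$.

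\begin{theorem}\label{thm:ete}
Let $n\ge4$. Suppose that either
\begin{enumerate}
\item $\D$ consists of housing preferences and contains all the dichotomous ones, or
\item $\D$ is rich and closed under truncation, and no preference in $\D$ has a complementary pair.
\end{enumerate}
Then the following are equivalent: every preference in $\D$ is matroidal; RSD is ex-ante efficient for every supply; for every supply, some strategyproof and ex-ante efficient mechanism treats equals equally.
\end{theorem}

The proof is in Section~\ref{pf:ete}. In the housing model, the theorem locates the boundary between the possibility result of \citet{BM04} and the impossibility result of \citet{BM01}. One additional preference that strictly ranks two acceptable houses is enough to cross it. We do not know whether the theorem extends to all rich domains.

\section{Domains generated by renaming goods}

So far, a non-matroidal preference has caused trouble in the company of matroidal ones. It can also do so unaided. Let $T$ be a preference over bundles of $M$, and let $\pi$ be an injection of $M$ into another finite set of goods. The corresponding \emph{image} of $T$ compares bundles $Y$ and $Y'$ as $T$ compares $\pi^{-1}(Y)$ and $\pi^{-1}(Y')$.

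\begin{theorem}\label{thm:rename}
Let $\D$ be any domain of monotone preferences. Consider all economies, with any numbers of agents and goods, in which each supply is $0$ or $1$ and each agent has an image of a preference in $\D$. The following are equivalent: every preference in $\D$ is matroidal; ex-ante and ex-post efficiency coincide in all these economies; RSD is ex-ante efficient in all these economies.
\end{theorem}

The proof, in Section~\ref{pf:rename}, uses at most five agents, all with images of the same preference.

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:minimal}}\label{pf:minimal}

Let $E$ be an inclusion-minimal set of goods on whose subsets the preference is not matroidal. By Lemma~\ref{lem:pairs}, there is a ranked or complementary pair $a,b$ at some $S$ with $S+a+b\subseteq E$. By minimality, $S+a+b=E$ for every such pair.

Suppose first that some such pair is complementary. Then $E\succ S+a\succeq S\simeq S+b$. Hence the set $Z=\{z\in E:E-z\simeq E\}$ is contained in $S$.

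Fix $z\in Z$. The preference is matroidal on $E-z$, with some rank function $r$. Removing $a$ or $b$ from $E-z$ makes it strictly worse. So each of $a,b$ is useful at every subset of $E-z$ that does not contain it. In particular,
\[S-z\prec S-z+b\preceq S+b\simeq S.\]
This shows that every $z\in Z$ is useful at $S-z$. If $y\in Z$ differs from $z$, then $y$ is also useful at $S-z-y$, because the preference is matroidal on $S$. Therefore
\[r(E-z)=r(S-z)+2=r(S-z-y)+3>r(E-z-y).\]
It follows that the subsets of $E$ indifferent to $E$ are exactly $E$ and the sets $E-z$ with $z\in Z$. We obtain (i) with
\[\rho(Y)=|Y\cap(S\setminus Z)|+\min\{|Y\cap Z|,\,|Z|-1\},\]
where the second term is omitted if $Z$ is empty.

Now suppose that there is no complementary pair within $E$, and let $a,b$ be any ranked pair at $S=E-a-b$. If some $t\in S$ were useless at $S-t$, it would be useless at $S-t+a$ and $S-t+b$. Then $a,b$ would be ranked at $S-t$, contradicting minimality. So $S$ is independent in the matroids on $S+a$ and on $S+b$. Since $a$ and $b$ are useful at $S$, the sets $S+a$ and $S+b$ are independent too. This proves the claim in (ii) about removing goods.

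It remains to choose the pair. Let $b'$ be such that $E-b'$ is a best proper subset of $E$. Then $E-b'\succeq S+a\succ S+b=E-a$, so $b'\ne a$. Since $E-a$ is independent, $E-a\succ E-a-b'$. Hence $a,b'$ is a ranked pair at $E-a-b'$, and this pair satisfies all of (ii). \qed

\subsection{Proof of Proposition~\ref{prop:repair}}\label{pf:repair}

Take a non-matroidal $T\in\D$, and take $S$, $a$, $b$, and the supply as in the proof of Proposition~\ref{prop:rsd}. Suppose that $\varphi$ is strategyproof, ex-ante efficient, and at least as good as RSD. The goods in $S$ are abundant. So in a Pareto optimal outcome, every agent is indifferent between her bundle and its union with $S$.

Define the \emph{cost} of a bundle $Y\subseteq S+a+b$ for agent $i$ by
\[c_i(Y)=\min\{|Y'|:\ Y'\subseteq\{a,b\},\ S\cup Y'\succeq_i Y\}.\]
Cost is non-decreasing along $\succeq_i$. For $A$, $B$, $U$, and $P$, it represents the preference. Every outcome satisfies $\sum_i c_i(x_i)\le q_a+q_b$. Call a profile \emph{tight} if equality holds in all serial outcomes.

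Each agent's cost under $\varphi$ stochastically dominates her cost under RSD, at least weakly. At a tight profile the expected total cannot rise, so the two cost distributions are equal. In particular, at a tight profile no agent of type $A$, $B$, $U$, or $P$ gains from $\varphi$.

\medskip\noindent\emph{A ranked pair.} Here $q_a=q_b=1$. The profiles $(A,B,P,T)$ and $(A,B,P,A)$ are tight. Indeed, if the total cost were below $2$, then $a$ or $b$ could be freed without hurting anyone and given to agent~1 or agent~2, who would gain.

At $(A,B,P,T)$, RSD is inefficient, so some agent strictly gains from $\varphi$. It must be agent~4. Her bundle is always indifferent to one of $S$, $S+b$, $S+a$, and $S+a+b$, and her cost distribution is unchanged. So she gets a bundle weakly better than $S+a$ with a probability exceeding the corresponding probability $\alpha$ under RSD. All such bundles contain $a$.

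By $(*)$ and the abundance of $S$, the number $\alpha$ is the probability that $a$ is available to agent~4 at her turn. It is therefore also her probability of getting $a$ under RSD at $(A,B,P,A)$, and by tightness under $\varphi$ as well. At that profile she can raise this probability by reporting $T$, a contradiction.

\medskip\noindent\emph{A complementary pair.} Here $q_a=q_b=2$. At $(A,P,T,T)$, the first two dictators get best available bundles. So under both RSD and $\varphi$, each agent gets a best bundle with probability at least $1/2$. All best bundles contain $a$, of which there are two copies. Hence, under both mechanisms, each agent holds $a$ with probability exactly $1/2$, and only as part of a best bundle. Without $a$, agents $1$, $3$, and $4$ are at the level of $S$. So they do not gain from $\varphi$. As RSD is inefficient here, agent~2 must gain, through a higher probability of holding at least one of $a,b$.

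We claim that $(A,U,T,T)$ is tight. If the two $T$-agents move first, each has cost~$2$. Otherwise, the earlier $T$-agent has cost $2$, since $A$ and $U$ can be served by the other copies. The later $T$-agent cannot get both goods, because $A$ or $U$ has been served before her. So $U$ can always be served by the second copy of $b$. The second copy of $a$ serves $A$, unless the later $T$-agent precedes $A$ and gains from it. The total cost is $4$ in every case.

Thus, at $(A,U,T,T)$, agent~2 holds one of $a,b$ under $\varphi$ with her RSD probability. By $(*)$, this equals her RSD probability at $(A,P,T,T)$. She can therefore raise it by reporting $P$, a contradiction. \qed

\subsection{Proof of Proposition~\ref{prop:envy}}\label{pf:envy}

Let $T\in\D$ be non-matroidal, and take $S$, $a$, $b$, and $E$ from Lemma~\ref{lem:minimal}. In case (ii), put $\rho(Y)=|Y\cap S|$. Supply $n$ copies of each good in $S$, one copy each of $a$ and $b$, and nothing else. Let $\hA$, $\hU$, and $\hP$ be the quota preferences obtained by adding $\rho$ to the functions that represent $A$, $U$, and $P$. An agent is \emph{served} if she holds $a$ or $b$.

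Call a property of bundles \emph{common} to several preferences if, among the bundles that occur, it defines an upper contour set of each. Strategyproofness, applied in both directions, shows that an agent who switches between two such preferences keeps her probability of the property. Envy-freeness, applied in both directions, shows that two agents with such preferences have the same probability of it.

Suppose that a strategyproof, envy-free, and ex-post efficient mechanism exists.

\medskip\noindent\emph{Case (i).} We use two agents. By Pareto optimality, the bundle $Y$ of an agent of type $\hU$ or $\hP$ satisfies $\rho(Y)=\rho(S)$. So being served is common to these types. At $(\hU,\hU)$, Pareto optimality requires that both agents be served. Changing one preference at a time, we find that both are served with probability one at $(\hP,\hU)$ and at $(\hP,\hP)$. Hence nobody gets a best bundle at $(\hP,\hP)$.

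By Lemma~\ref{lem:minimal}, $\hP$ and $T$ have the same best bundles within $E$. Changing one preference at a time again, we find that nobody gets a best bundle at $(T,\hP)$ or at $(T,T)$. But at $(T,T)$ one agent lacks $a$, so her bundle is no better than $S+b\simeq S$. Giving $S$ to her and $E$ to the other agent is a Pareto improvement, a contradiction.

\medskip\noindent\emph{Case (ii).} We first describe the Pareto optimal outcomes.

\begin{lemma}\label{lem:outcomes}
Let $T$ satisfy conclusion (ii) of Lemma~\ref{lem:minimal}. Take the supply above and a profile of types $\hA,\hU,\hP,T$ with at least two agents not of type $\hA$. In every Pareto optimal outcome:
\begin{enumerate}
\item both $a$ and $b$ are assigned, and no $\hA$-agent holds $b$;
\item an agent who holds both is of type $\hP$, or of type $T$ with $E\succ_T S+a$;
\item every agent holds all of $S$;
\item if an agent of type $\hU$ or $\hP$ holds $a$, then no $T$-agent holds $b$.
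\end{enumerate}
\end{lemma}

\begin{proof}
If (1) or (2) fails, then after giving $S$ to everyone, one of $a,b$ can be freed without hurting anyone. Moreover, some agent not of type $\hA$ is unserved, and she would gain from that good. For (3), missing goods of $S$ can always be added, and this strictly helps. For a $T$-agent who does not hold both goods, that is part of (ii). For one who does, it follows from (2), since no proper subset of $E$ is better than $S+a$. If (4) fails, exchanging $a$ and $b$ is a Pareto improvement.
\end{proof}

Only the bundles $S$, $S+a$, $S+b$, and $E$ occur. So being served is common to $\hU$, $\hP$, and $T$, and holding $a$ is common to $\hA$ and $T$. We use three agents.

At $(\hU,\hU,\hU)$ two agents are served, so each is served with probability $2/3$. Changing one preference at a time, the same holds at every profile of types $\hU,\hP,T$. At these profiles, then, two different agents are always served.

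By item (4), at $(T,\hU,\hU)$ and $(T,\hP,\hU)$ agent~1 holds $a$ whenever she is served, hence with probability $2/3$. At $(T,T,\hU)$ agent~3 never holds $a$, so agent~1 holds it with probability $1/2$. Switching agent~1 to $\hA$ gives the first column of the following table of probabilities of being served.
\[
\begin{array}{c|ccc}
 & 1 & 2 & 3\\ \hline
(\hA,\hU,\hU) & 2/3 & 2/3 & 2/3\\
(\hA,\hP,\hU) & 2/3 & 2/3 & 2/3\\
(\hA,T,\hU) & 1/2 & 2/3 & 2/3
\end{array}
\]
The first row sums to $2$ by items (1) and (2), so envy-freeness determines its other entries. Strategyproofness then gives the rest of the second column, and envy-freeness gives the rest of the third.

The second row sums to $2$, so agent~2 never gets her best bundle $E$ at $(\hA,\hP,\hU)$. The third row sums to $11/6$, so with probability $1/6$ one agent holds both goods at $(\hA,T,\hU)$. By Lemma~\ref{lem:outcomes}, this is agent~2 and her bundle is $E$. Thus an agent of type $\hP$ raises the probability of her best bundle by reporting $T$, a contradiction. \qed

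\subsection{Proof of Theorem~\ref{thm:ete}}\label{pf:ete}

If all preferences are matroidal, then RSD is ex-ante efficient by Proposition~\ref{prop:known}. It is always strategyproof and treats equals equally. It remains to rule out every such mechanism, for some supply, when $\D$ contains a non-matroidal preference.

In that case $\D$ contains a preference $T$ that satisfies conclusion (ii) of Lemma~\ref{lem:minimal} with $E\simeq_T S+a$. For a housing domain, take $S=\e$ and goods with $v_a>v_b>0$. For the second kind of domain, case (i) is excluded, and we truncate the preference at $S+a$. In both cases $\hA$, $\hU$, and the null preference belong to $\D$.

Take the supply from Section~\ref{pf:envy} and four agents. Suppose that a strategyproof and ex-ante efficient mechanism treats equals equally. We name a profile by its types, and each claim below holds however the types are distributed among the agents. By Lemma~\ref{lem:outcomes}, exactly two agents are served at each profile that we use.

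\medskip\noindent\emph{Step 1. If all types are $T$ or $\hU$, each agent is served with probability $1/2$.} This holds at $TTTT$ by equal treatment. We use induction on the number of $\hU$-agents. Each of them is served with probability $1/2$, because she would be if she reported $T$. The $T$-agents share the remainder equally.

\medskip\noindent\emph{Step 2. A $T$-agent holds $a$ with probability $1/4$ at $TTTT$, $1/3$ at $TTT\hU$, and $1/2$ at $TT\hU\hU$ and $T\hU\hU\hU$.} The first value follows from equal treatment. By item (4) of Lemma~\ref{lem:outcomes}, the $\hU$-agent never holds $a$ at $TTT\hU$, and the $T$-agent holds $a$ whenever she is served at $T\hU\hU\hU$. This gives the values at these two profiles.

At $TT\hU\hU$, Step~1 implies that serving both $T$-agents is as likely as serving both $\hU$-agents. Suppose that these events have positive probability. A coin flip between an outcome of each kind is dominated: split the agents into two mixed pairs, choose a pair at random, and give $a$ to its $T$-agent and $b$ to its $\hU$-agent. This contradicts ex-ante efficiency. So exactly one $T$-agent is served, and she holds $a$.

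\medskip\noindent\emph{Step 3.} By Step~2 and strategyproofness, the $\hA$-agent is served with probability $1/4$ at $\hA TTT$, $1/3$ at $\hA TT\hU$, and $1/2$ at $\hA T\hU\hU$ and $\hA\hU\hU\hU$.

At $\hA TTT$, each $T$-agent is thus served with probability $(2-1/4)/3=7/12$. Hence so is the $\hU$-agent at $\hA TT\hU$, which leaves $(2-1/3-7/12)/2=13/24$ for each $T$-agent there. At $\hA\hU\hU\hU$, each $\hU$-agent is served with probability $1/2$.

Now consider $\hA T\hU\hU$. The $T$-agent is served with probability $1/2$, by comparison with $\hA\hU\hU\hU$. Each $\hU$-agent is served with probability $13/24$, by comparison with $\hA TT\hU$. The expected number of agents served is
\[\frac12+\frac12+2\cdot\frac{13}{24}=\frac{25}{12}>2,\]
a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:rename}}\label{pf:rename}

Images of matroidal preferences are matroidal. So the first statement implies the second by Proposition~\ref{prop:known}, and the second implies the third. Now let $T\in\D$ have a ranked or complementary pair $a,b$ at $S$.

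Let $g,h,k,l$ be goods with supply one. The image $T(g,h)$ sends $a$ to $g$ and $b$ to $h$. It sends $S$ to goods with supply one that no other agent cares about, and the rest of $M$ to goods with supply zero. Since $T$ is not null, some good $c$ is useful at some bundle $S'$. Sending $c$ to $g$, and treating $S'$ and the remaining goods in the same way, gives an image $A(g)$ that wants only $g$ among $g,h,k,l$.

In the table below, every agent also receives her own private goods.
\[
\begin{array}{c|c|c}
\text{case and agents} & \text{serial outcomes} & \text{dominating coin flip}\\ \hline
\text{ranked} & (g,\e,h,\e) & (g,\e,\e,h)\\
A(g),A(h),T(g,h),T(h,g) & (\e,h,\e,g) & (\e,h,g,\e)\\ \hline
\text{complementary, } S+a\succ S & (g,h,\e,\e) & (g,\e,\e,hk)\\
A(g),A(h),T(g,k),T(h,k) & (\e,\e,gk,h) & (\e,h,gk,\e)\\ \hline
\text{complementary, } S+a\simeq S & (g,\e,\e,kl,\e) & (g,\e,hk,\e,l)\\
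A(g),T(g,h),T(h,k),T(k,l),A(l) & (\e,gh,\e,\e,l) & (\e,gh,\e,kl,\e)
\end{array}
\]
Each outcome in the middle column arises when the agents with non-empty entries move first, from left to right. The coin flip in the last column strictly helps agents $3$ and $4$ in the first case, agent~4 in the second, and agent~3 in the third. All other agents are indifferent. So RSD is not ex-ante efficient. \qed

\begin{thebibliography}{99}

\bibitem[Aziz(2016)]{Aziz} Aziz, H. (2016). A comment on the averseness of random serial dictatorship to stochastic dominance efficiency. arXiv:1603.07392.

\bibitem[Babaioff et~al.(2021)]{BEF} Babaioff, M., T. Ezra, and U. Feige (2021). Fair and truthful mechanisms for dichotomous valuations. \emph{Proceedings of AAAI} 35. Full version: arXiv:2002.10704.

\bibitem[Basteck and Ehlers(2023)]{BE} Basteck, C. and L. Ehlers (2023). Strategy-proof and envy-free random assignment. \emph{Journal of Economic Theory} 209.

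\bibitem[Benabbou et~al.(2021)]{BCIZ} Benabbou, N., M. Chakraborty, A. Igarashi, and Y. Zick (2021). Finding fair and efficient allocations for matroid rank valuations. \emph{ACM Transactions on Economics and Computation} 9(4).

\bibitem[Bogomolnaia and Moulin(2001)]{BM01} Bogomolnaia, A. and H. Moulin (2001). A new solution to the random assignment problem. \emph{Journal of Economic Theory} 100, 295--328.

\bibitem[Bogomolnaia and Moulin(2004)]{BM04} Bogomolnaia, A. and H. Moulin (2004). Random matching under dichotomous preferences. \emph{Econometrica} 72, 257--279.

\bibitem[Carroll(2010)]{Carroll} Carroll, G. (2010). An efficiency theorem for incompletely known preferences. \emph{Journal of Economic Theory} 145, 2463--2470.

\bibitem[Echenique et~al.(2022)]{ERS} Echenique, F., J. Root, and F. Sandomirskiy (2022). Efficiency in random resource allocation and social choice. arXiv:2203.06353.

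\bibitem[Erdil(2014)]{Erdil} Erdil, A. (2014). Strategy-proof stochastic assignment. \emph{Journal of Economic Theory} 151, 146--162.

\bibitem[Gul and Stacchetti(1999)]{GS} Gul, F. and E. Stacchetti (1999). Walrasian equilibrium with gross substitutes. \emph{Journal of Economic Theory} 87, 95--124.

\bibitem[Kasajima(2013)]{Kasajima} Kasajima, Y. (2013). Probabilistic assignment of indivisible goods with single-peaked preferences. \emph{Social Choice and Welfare} 41, 203--215.

\bibitem[Katta and Sethuraman(2006)]{KS} Katta, A.-K. and J. Sethuraman (2006). A solution to the random assignment problem on the full preference domain. \emph{Journal of Economic Theory} 131, 231--250.

\bibitem[Liu(2020)]{Liu} Liu, P. (2020). Random assignments on sequentially dichotomous domains. \emph{Games and Economic Behavior} 121.

\bibitem[Manea(2009)]{Manea} Manea, M. (2009). Asymptotic ordinal inefficiency of random serial dictatorship. \emph{Theoretical Economics} 4, 165--197.

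\bibitem[Martini(2016)]{Martini} Martini, G. (2016). Strategy-proof and fair assignment is wasteful. \emph{Games and Economic Behavior} 98, 172--179.

\bibitem[McLennan(2002)]{McLennan} McLennan, A. (2002). Ordinal efficiency and the polyhedral separating hyperplane theorem. \emph{Journal of Economic Theory} 105, 435--449.

\bibitem[Nesterov(2017)]{Nesterov} Nesterov, A. (2017). Fairness and efficiency in strategy-proof object allocation mechanisms. \emph{Journal of Economic Theory} 170, 145--168.

\bibitem[Oxley(2011)]{Oxley} Oxley, J. (2011). \emph{Matroid Theory}, second edition. Oxford University Press.

\bibitem[Viswanathan and Zick(2023)]{VZ} Viswanathan, V. and Y. Zick (2023). Yankee Swap: a fast and simple fair allocation mechanism for matroid rank valuations. \emph{Proceedings of AAMAS}.

\bibitem[Whitney(1935)]{Whitney} Whitney, H. (1935). On the abstract properties of linear dependence. \emph{American Journal of Mathematics} 57, 509--533.

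\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:known}}\label{app}

Let $C$ be the set of all copies of goods. For $Y\subseteq C$, let $r_i(Y)$ be agent $i$'s rank of the set of goods that appear in $Y$. This is a matroid rank function on $C$, and so is $\min\{r_i,c\}$ for any integer \emph{cap} $c\ge0$. We use the matroid union theorem \citep[see][]{Oxley}. It states that the largest total size of disjoint subsets of $Y$, the $i$th of which is independent for $r_i$, equals
\[\min_{Z\subseteq Y}\Big(|Y\setminus Z|+\sum_i r_i(Z)\Big),\]
and that this is a matroid rank function of $Y$.

\medskip\noindent\emph{Part 1.} Call a vector $u$ \emph{attainable} if the agents can be given disjoint independent sets of sizes $u_i$. These are exactly the rank vectors of outcomes. By the union theorem with caps $u_i$, a non-negative integer vector $u$ is attainable if and only if
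\[\sum_{i\in I}u_i\le f(I):=\min_{Z\subseteq C}\Big(|C\setminus Z|+\sum_{i\in I}r_i(Z)\Big)\qquad\text{for all }I\subseteq N.\]
The function $f$ is submodular: given minimizers $Z$ for $I$ and $Z'$ for $J$, use $Z\cap Z'$ for $I\cup J$ and $Z\cup Z'$ for $I\cap J$. Hence, for attainable $u$, the sets $I$ whose inequality binds are closed under unions. If $u$ is maximal, every agent belongs to such a set, and so $\sum_i u_i=f(N)$. This proves Part~1. The same argument applies when the agents are subject to caps.

\medskip\noindent\emph{Part 2.} We describe the mechanism of \citet{BEF} in a sequential form, as in \citet{VZ}. Draw an order of the agents uniformly and start with $u=0$. The agents take turns cyclically. At her turn, agent $i$ raises $u_i$ by one if the result is attainable. An agent who fails once can never succeed later. When nobody can raise her coordinate, assign disjoint independent sets of sizes $u_i$.

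At every moment, $u$ is a maximal attainable vector subject to capping each agent at the number of turns she has had. By Part~1, it has the largest sum subject to these caps. The final outcome is Pareto optimal.

Fix the order, an agent $i$, and $k\ge1$. Cap the agents before $i$ at $k$ and those after her at $k-1$. Let $R(Y)$ be the largest total that the agents other than $i$ can obtain from $Y$ under these caps. Call $K\subseteq C$ \emph{spare} if $R(C\setminus K)=R(C)$. This notion does not depend on $i$'s report.
\begin{itemize}
\item[(S1)] \emph{If a spare set of size $k$ is independent for $i$, then she ends with $u_i\ge k$.} Indeed, after her $k$th turn the sum of $u$ is $R(C)+k$, and the others contribute at most $R(C)$.
\item[(S2)] \emph{Every $k$-element subset $K$ of $i$'s final bundle is spare.} Let $t$ be the others' total just before her $k$th turn, when $u_i=k-1$. The final outcome shows that $R(C\setminus K)\ge t$. For $g\in K$, giving $K-g$ to $i$ shows that $R((C\setminus K)+g)\le t$, since $u$ had the largest sum. So no element of $K$ raises the rank of $C\setminus K$.
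\end{itemize}

Suppose that a misreport gives $i$ a bundle of true rank at least $k$. That bundle contains a truly independent set of size $k$, which is spare by (S2). By (S1), the truthful report also gives her at least $k$. This proves strategyproofness.

For envy-freeness, suppose that under some order the bundle of $j\ne i$ contains a set $K$ of size $k$ that is independent for $i$. Use the caps at $j$'s $k$th turn. Let $c\in\{k-1,k\}$ be $i$'s cap, and let $V(Y)$ be the largest total that the agents other than $i$ and $j$ can obtain from $Y$. By (S2), the agents other than $j$ reach their largest total $w$ without using $K$. Thus
\[w=|I|+V\big(C\setminus(K\cup I)\big)\]
for some $I\subseteq C\setminus K$ that is independent for $i$ and has $|I|\le c$. Giving $i$ any $c$ elements of $K$ shows that $w\ge c+V(C\setminus K)$. Hence $|I|=c$ and $V(C\setminus K)=V(C\setminus(K\cup I))$. Also $w\ge c+V(C\setminus I)$, so $V(C\setminus I)=V(C\setminus(K\cup I))$. By submodularity, $V(C\setminus(K\cup I))=V(C)$.

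Now exchange the positions of $i$ and $j$ in the order. At $i$'s $k$th turn, agent $j$ has cap $c$ and the remaining agents have the same caps as before. If $c=k$, then $I$ is spare, since $j$ can take $K$. If $c=k-1$, choose $g\in K$ such that $I+g$ is independent for $i$. This set is spare, since $j$ can take $K-g$. In both cases (S1) gives $i$ a rank of at least $k$. Exchanging positions is a bijection on orders, so
\[\Pr[r_i(x_i)\ge k]\ge\Pr[r_i(x_j)\ge k]\qquad\text{for every }k.\]
This is envy-freeness. \qed

\end{document}
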